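# Graphical Modelling without Independence Assumptions for Data with an Arbitrary Bounded Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-axis graphical models learn a graph on every axis of a single matrix or tensor. One observation cannot be centered, so existing methods take the mean to be zero or to have few parameters. We show that Gaussian Kronecker-sum models with bounded degree, and with eigenvalues bounded above and below, need no such structure. Every entry may have its own unknown mean, provided that it lies within $\rho\ge1$ of a sum of per-axis effects.

For an $n\times p$ matrix, put $L=\log(\min(n,p)/\log np)$. The minimax entrywise error for the precision matrix has order $(\rho^2/L)\log(L/\rho^2)$ when $L\ge2\rho^2$, and constant order otherwise. We attain this rate in polynomial time for fixed degree and eigenvalue bounds. Consistent estimation is therefore possible exactly when $\rho=o(\sqrt L)$, which allows the unstructured mean to grow while the noise stays bounded. For fixed $\rho$ and a fixed minimum edge weight, both graphs are recovered exactly, with high probability, once $\min(n,p)\ge C\log np$. The results extend to tensors with any fixed number of axes.

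## Introduction

A gene expression matrix contains two networks, one among its genes and one among its cells. For Gaussian data, conditional dependencies are the nonzero off-diagonal entries of the precision matrix. The Kronecker-sum model (Kalaitzis et al. 2013; Greenewald, Zhou, and Hero 2019) builds that matrix from one graph per axis, so that no axis has to be declared independent:

$$\mathrm{vec}[\mathcal D]\sim\mathcal N(\omega,\Omega^{-1}),\qquad \Omega=\bigoplus_\ell\Psi_\ell .$$

The whole dataset $\mathcal D$ is then a single observation, and its mean $\omega$ has as many coordinates as the data.

Earlier work deals with this by restricting $\omega$. The convergence rates of Greenewald, Zhou, and Hero (2019) and Zhou and Greenewald (2024) assume $\omega=0$. For Kronecker products, Allen and Tibshirani (2010) allow a row effect plus a column effect, and Hornstein et al. (2019) allow two known groups of rows. Andrew, Westhead, and Cutillo (2024) showed that a neglected mean can ruin a Kronecker-sum graph estimate, and proposed fitting a sum of per-axis effects. They also tested means with no structure. As these grew, their corrected estimator deteriorated as much as the uncorrected one.

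Such means arise easily. Suppose two unrelated genes are both switched on in an unknown subset of cells. This shift is not a cell effect plus a gene effect. It adds a term to the genes' Gram matrix that looks like covariance, and collecting more cells does not remove it.

### Our Contributions

We ask whether the mean has to be modelled at all.

**Problem 1.** Can the graphs be recovered from one dataset in which every entry has its own unknown mean?

Some limit on size is needed, since a mean drawn from a Gaussian distribution can imitate covariance exactly. We show that, for well-conditioned Gaussian models of bounded degree, a limit on size is enough. Within it, the mean may be chosen by an adversary who knows the graphs but not the noise. The per-axis effects remain unrestricted.

**Problem 2.** How large may the unstructured mean be, what does it cost, and is the best accuracy attainable in polynomial time?

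Theorem 1 answers all three questions, up to constants, for unstructured means of size $\rho\ge1$.

The closest earlier result is due to Kotekal (2024). For $n$ independent normal observations with bounded means and one common variance, he showed that the variance has minimax error $\log\log n/\log n$. Earlier work on unknown noise levels in deconvolution includes Matias (2002) and Butucea and Matias (2005). We obtain the corresponding rate for a whole precision matrix, with dependence along every axis and with the sharp dependence on $\rho$.

Applying a scalar method to each entry of a Gram matrix does not give this result. The entries of a row have different unknown variances, and their pooled distribution then need not determine even the average variance. To see this, stop a Brownian motion $W$ at the time $\tau$ when it leaves $[-\rho,\rho]$, or at time 1 if that comes first. Then $W_2\sim\mathcal N(0,2)$ is also a mixture of the laws $\mathcal N(W_\tau,2-\tau)$, which have bounded means and variances below 2. Our method uses the Kronecker sum to remove this ambiguity.

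### Notation

The tensor $\mathcal D$ has $K\ge2$ axes of lengths $d_\ell$, the longest being at least 10. Write $d_\forall=\prod_\ell d_\ell$ and $d_{\backslash\ell}=d_\forall/d_\ell$. The smallest number of samples available to an axis is $d_*=\min_\ell d_{\backslash\ell}$.

The Kronecker sum is $A\oplus B=A\otimes I+I\otimes B$. The space $\mathbb K_{\mathbf v}$ consists of vectorized arrays of the form $\mu_1(i_1)+\dots+\mu_K(i_K)$. Basis vectors are $\mathbf e_i$, the largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $\operatorname{avg}$ is a uniform average.

For $s\ge1$, $\kappa\ge2$ and $\rho\ge1$, let $\mathcal P(s,\kappa,\rho)$ be the set of Gaussian Kronecker-sum models such that:

1. each $\Psi_\ell$ has at most $s$ nonzero off-diagonal entries per row;
2. the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$;
3. $\|\omega-v\|_\infty\le\rho$ for some $v\in\mathbb K_{\mathbf v}$.

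A random mean satisfying condition 3 is covered by conditioning, if it is independent of the noise. Put $\Sigma=\Omega^{-1}$ and

$$L=\max\Big\{0,\log\frac{d_*}{\log d_\forall}\Big\},\qquad \xi=\frac L{\rho^2},\qquad r(\xi)=\frac{\log(e+\xi)}{e+\xi}.$$

The function $r$ is decreasing, and $r(\xi/a)\le a\,r(\xi)$ for $a\ge1$. Constants $c,C>0$ depend only on $K,s,\kappa$. Those without subscripts may change between occurrences.

## Estimation Method

We describe the method for an $n\times p$ matrix $X$ with $\Omega=A\oplus B$. A tensor is first flattened, with its longest axis as the columns. The appendix fixes all constants.

A bounded mean changes the logarithm of a Gaussian tail probability at height $\lambda$ by about $\lambda\rho$. The precision contributes about $\lambda^2$. We therefore use statistics that are sensitive to moderately large deviations.

First subtract the row means and then the column means of $X$. Clip the entries to $[-T,T]$, where $T=(4+\sqrt{2\kappa})\sqrt L$, and call the vectorized result $y$.

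**Screening.** We find a short list of possible neighbors for every row. With $\lambda=C_1\rho$, define

$$h(u)=\frac2{\lambda^2}\log\operatorname{avg}_j e^{\lambda(u\otimes\mathbf e_j)^\top y},\qquad \mathrm{gain}(u,i')=\max_\pm h(u\pm\tau\mathbf e_{i'})-h(u).$$

Let $\psi(u,i')$ be 0 when the gain is at most $\tau c_1$, be 1 when it is at least $\frac32\tau c_1$, and be linear in between. Let $\mathcal U$ be the set of nonzero vectors in the Euclidean unit ball with at most $m$ nonzero entries, all integer multiples of $c_1/(\kappa\sqrt m)$.

Start from $\chi_i=\mathbf e_i$ and apply the following simultaneous update $m$ times:

$$\chi_i(i')\leftarrow\max\Big\{\chi_i(i'),\ \max_{u\in\mathcal U}\min\big\{\psi(u,i'),\min_{l\in\operatorname{supp}u}\chi_i(l)\big\}\Big\}.\tag{1}$$

Thus $i'$ joins the list of $i$ when it interacts with a combination of rows already on that list. Fractional membership keeps the procedure continuous. Exchanging the axes gives lists $\chi'_j$ for the columns.

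**Reading off a Kronecker sum.** A *probe* is a unit vector $x=u\otimes\mathbf e_j$ or $x=\mathbf e_i\otimes u$, where $u$ is a basis vector or the normalized sum of two distinct basis vectors. Given a function $\phi_x$ for each probe and a number $\beta\ne0$, put

$$q(u)=\beta^{-1}\log\operatorname{avg}_j\phi_{u\otimes\mathbf e_j}(y),\qquad q'(u)=\beta^{-1}\log\operatorname{avg}_i\phi_{\mathbf e_i\otimes u}(y).$$

Let $\hat U,\hat V$ be the symmetric matrices whose quadratic forms take the values $q,q'$ on these vectors $u$. Define

$$\mathrm{Read}(\phi,\beta)=\hat U\oplus\hat V-\Big(\beta^{-1}\log\operatorname{avg}_i e^{\beta q(\mathbf e_i)}\Big)I.$$

Suppose that $\mathbb E\phi_x\approx\exp(\beta x^\top(U\oplus V)x)$. Since $(u\otimes\mathbf e_j)^\top(U\oplus V)(u\otimes\mathbf e_j)=u^\top Uu+V_{jj}$, all differences between columns contribute one common constant to $q$. That constant cancels in $\mathrm{Read}$.

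**A first estimate.** Let $W_x$ be the diagonal matrix whose entry at site $(i',j')$ is $\gamma\max_{(i,j)\in\operatorname{supp}x}\chi_i(i')\chi'_j(j')$. Set

$$\phi^{\rm spike}_x(y)=\exp\big(-\tfrac12(y-\lambda x)^\top W_x(y-\lambda x)\big).\tag{2}$$

This is a smooth indicator of an isolated spike: the probed entries are large and their possible neighbors are near zero. Its expectation decays roughly as $\exp(-\lambda^2x^\top\Omega x/2)$.

**Refinement.** Suppose $\Omega_t$ has error at most $\epsilon_t=2^{-t}\epsilon_0$. Put $\lambda_t=C_2\rho/\epsilon_t$ and $k_t=\lceil C_3\rho^2/\epsilon_t\rceil$. Writing $[z^l]$ for a Taylor coefficient, set

$$\phi^{(t)}_x(y)=\sum_{l=0}^{k_t}\lambda_t^l\,[z^l]\exp\big(z\,x^\top\Omega_ty-\tfrac12z^2\,x^\top\Omega_tx\big).\tag{3}$$

These functions measure $\Omega_t\Sigma\Omega_t-\Omega_t$, which to first order is the Kronecker sum $\Omega_t-\Omega$. Subtracting it is the Newton step for a matrix inverse, also used for debiasing by Janková and van de Geer (2015). The coefficients in (3) are Hermite polynomials, a standard tool for estimating functionals of a Gaussian mean (Cai and Low 2011).

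Below, $\mathrm{soft}_a$ moves each off-diagonal entry towards zero by $a$, stopping at zero.

> **Algorithm 1: Kronecker-sum estimation with an unstructured mean**
>
> **Input:** a matrix $X$ and bounds $s,\kappa,\rho$.
>
> 1. If $\xi<\xi_0$, return $I$.
> 2. Compute $y$, and compute the lists (1) on both axes.
> 3. Set $t=0$, $\tilde\Omega_0=\mathrm{Read}(\phi^{\rm spike},-\lambda^2/2)$ and $\Omega_0=\mathrm{soft}_{\epsilon_0/2}(\tilde\Omega_0)$.
> 4. While $\epsilon_t>C_4r(\xi)$, set $\tilde\Omega_{t+1}=\Omega_t-\mathrm{Read}(\phi^{(t)},\lambda_t^2/2)$ and $\Omega_{t+1}=\mathrm{soft}_{\epsilon_{t+1}/2}(\tilde\Omega_{t+1})$, then increase $t$.
> 5. Return $\Omega_t$. If a logarithm was undefined at any point, return $I$ instead.

## Minimax Optimality

**Theorem 1.** Let $K\ge2$, $s\ge1$ and $\kappa\ge2$. There are $c,C>0$ such that the following hold for all $\rho\ge1$ and all axis lengths with $\max_\ell d_\ell\ge10$.

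**(a)** Algorithm 1 uses at most $d_\forall^{\,C}$ arithmetic operations and evaluations of elementary functions. For every model in $\mathcal P(s,\kappa,\rho)$, with probability at least $1-d_\forall^{-2}$, its output $\hat\Omega$ vanishes wherever $\Omega$ does and satisfies

$$\|\hat\Omega-\Omega\|_{\max}\le C\,r(L/\rho^2).$$

**(b)** For every estimator, some model in $\mathcal P(s,\kappa,\rho)$ gives $\|\hat\Omega-\Omega\|_{\max}\ge c\,r(L/\rho^2)$ with probability at least $1/2$. Likewise, every graph estimator fails with probability at least $1/2$ on some model whose edge weights all have magnitude at least $c\,r(L/\rho^2)$. Both statements hold even if one graph is a matching and all the others are empty.

*Proof.* The appendix has the full argument, which we outline here.

For (a), we first study an *ideal run*, in which averages are replaced by their expectations. The main difficulty is screening. The covariance between two rows varies from column to column, and the mean influences which columns dominate $h$. Lemma 2 shows that, while a strong neighbor is missing from a list, some combination of listed rows is positively correlated with some combination of unlisted rows in *every* column. No reweighting of the columns can hide this correlation.

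Once the lists are complete, the spikes give a small constant error, and each refinement halves it. We then show that the actual run stays close to the ideal one. Round $t$ amplifies sampling error by at most $\xi^{2k_t}$, and that error starts near $e^{-L/2}$. We can therefore continue until $k_t$ has order $L/\log\xi$, when $\epsilon_t\asymp\rho^2/k_t\asymp r(\xi)$.

For (b), we delete one edge and replace its effect by a bounded random mean with many matching moments. ∎

The error matrix in (a) has boundedly many nonzero entries per row, so the same rate is minimax in operator norm. By (b), knowing that the samples are independent would not improve it.

## Results

We give three consequences for the class $\mathcal P(s,\kappa,\rho)$, with $K,s,\kappa$ fixed and $\rho\ge1$.

**Corollary 1 (size of the mean).** Along any sequence of problems, $\Omega$ can be estimated uniformly consistently in $\|\cdot\|_{\max}$ if and only if $L/\rho^2\to\infty$.

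For a $d\times d$ matrix the condition is $\rho=o(\sqrt{\log d})$. For fixed $\rho$, the optimal error is of order $\log\log d/\log d$.

**Corollary 2 (exact recovery).** Suppose all edge weights have magnitude at least $\alpha$, where $\alpha$ is below a constant depending on $K,s,\kappa$. Algorithm 1 recovers every graph with probability at least $1-d_\forall^{-2}$ if

$$d_*\ge(1/\alpha)^{C\rho^2/\alpha}\log d_\forall .$$

If $d_*\le(1/\alpha)^{c\rho^2/\alpha}\log d_\forall$, every method fails with probability at least $1/2$ on some such model.

The dependence on dimension is logarithmic, as it is for centered independent samples. The unstructured mean costs a factor that depends on $\rho$ and the edge strength.

**Corollary 3 (unknown $\rho$).** A polynomial-time estimator that is given only $s$ and $\kappa$ attains error $C\,r(L/\rho^2)$ with probability at least $1-d_\forall^{-1}$, for every $\rho\ge1$.

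## Conclusion

In a sparse, well-conditioned Gaussian Kronecker-sum model, the graphs can be learned from one observation without modelling the mean. It is enough for the non-additive part of the mean to be $o(\sqrt L)$, and this bound cannot be relaxed. The price is a logarithmic rate of convergence, which no estimator avoids. A structured mean is thus an assumption needed for speed of convergence, while consistency needs only a bound on size.

The result is theoretical, and we report no experiments. The constants, including the exponent of the running time, are very large functions of $K$, $s$ and $\kappa$. The proof uses exact Gaussian noise. We have also not determined the rate when $\rho\to0$. A practical algorithm with the same guarantee remains open.

## Appendix: Deferred Proofs

### Reduction to Matrices and Choice of Constants

Flatten the tensor to size $n\times p$, with $p=\max_\ell d_\ell$ and $n=d_*$. Put $N=np$. This gives a two-axis model with degree at most $(K-1)s$ and the same $\kappa$ and $\rho$.

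If $n\le p$, then $L$ is unchanged. Otherwise $p\ge N^{1/K}$, and the new value lies between $L/(2K)$ and $L$ once $N$ exceeds a constant. For smaller $N$, both values of $r$ are of constant order. Hence $r$ changes by at most a constant factor, and it suffices to prove part (a) for matrices.

If $\xi<\xi_0$, the output $I$ has error at most $\kappa\le Cr(\xi)$. So assume $\xi\ge\xi_0$. With $d=\min(n,p)$, we then have

$$e^{-L/2}=\sqrt{\log N/d},\qquad \rho\le\sqrt L,\qquad \xi\le L.$$

Shift a multiple of $I$ between $A$ and $B$ to make their least eigenvalues equal. Both spectra then lie in $[1/(2\kappa),\kappa]$. Set

$$\epsilon_0=\frac1{48\kappa(2s+1)^2},\qquad \gamma=\frac{36\kappa^2}{\epsilon_0},\qquad \delta^2=\frac{\epsilon_0}{288s\kappa}.$$

Lemma 2 supplies $m$ and $c_1$, and we put $\tau=c_1/(4\kappa)$. Lemmas 3 and 4 fix $C_1$, and Lemma 5 fixes $C_2$ and $C_3$. We take $C_4=160C_3$ and choose $\xi_0$ last, sufficiently large.

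Let $\Pi$ be the orthogonal projection that removes row and column means. Put $\theta=\Pi\omega$. Since $\Pi$ annihilates $\mathbb K_{\mathbf v}$, we have $\|\theta\|_\infty\le4\rho$. Define

$$y^\circ=\theta+(\mathrm{vec}[X]-\omega)\sim\mathcal N(\theta,\Sigma).$$

The *ideal run* replaces every average $\operatorname{avg}\phi(y)$ in the algorithm by $\operatorname{avg}\mathbb E\phi(y^\circ)$. All its intermediate quantities are deterministic.

Call a matrix *$\epsilon$-accurate* if it is a Kronecker sum, vanishes wherever $\Omega$ does, and is within $\epsilon$ of $\Omega$ entrywise. In either run,

$$\|\tilde\Omega_t-\Omega\|_{\max}\le\epsilon_t/2\quad\Longrightarrow\quad\Omega_t\text{ is }\epsilon_t\text{-accurate}.\tag{4}$$

### Derivation of the Read-Off Bound

**Lemma 1.** Changing all values of $q,q'$ by at most $\eta$ changes each entry of $\mathrm{Read}$ by at most $3\eta$. If $\Xi=U\oplus V$ and

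$$|\beta^{-1}\log\mathbb E\phi_x(y^\circ)-x^\top\Xi x|\le\eta$$

for all probes, then the ideal value of $\mathrm{Read}(\phi,\beta)$ is within $3\eta$ of $\Xi$ entrywise.

*Proof.* We have $\hat U_{ii}=q(\mathbf e_i)$ and

$$\hat U_{ii'}=q\big((\mathbf e_i+\mathbf e_{i'})/\sqrt2\big)-\tfrac12\big(q(\mathbf e_i)+q(\mathbf e_{i'})\big).$$

The map $(a_i)\mapsto\beta^{-1}\log\operatorname{avg}_i e^{\beta a_i}$ is 1-Lipschitz in the maximum norm. This proves the first claim and reduces the second to $\eta=0$.

In that case put $c_U=\beta^{-1}\log\operatorname{avg}_i e^{\beta U_{ii}}$, and define $c_V$ similarly. Then $\hat U=U+c_VI$ and $\hat V=V+c_UI$, while the subtracted constant is $c_U+c_V$. ∎

### Proof that Screening Finds the Strong Neighbors

Let $\Sigma_j$ be the covariance of column $j$. Diagonalizing $B$ shows that $\Sigma_j$ is a convex combination of the matrices $(A+bI)^{-1}$, where $b$ ranges over the eigenvalues of $B$. Each of these has spectrum in $[1/\kappa,\kappa]$. Distances and balls refer to the graph of $A$.

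**Lemma 2.** There are constants $R$, $m=(s+1)^{R+1}$ and $c_1\in(0,1)$ with the following property. Suppose $i\in S$ and $|A_{ii'}|\ge\delta$ for some $i'\notin S$. Then there are $u\in\mathcal U$ supported in $S$, and $w$ supported in $\mathrm{Ball}(i,R+1)\setminus S$ with $\|w\|_1=1$, such that

$$w^\top\Sigma_ju\ge c_1\quad\text{for every }j.$$

*Proof.* We split $\mathbf e_i$ into localized approximate eigenvectors of the principal submatrix $A_S$. For $0\le l\le R$, put

$$f_l(a)=\binom Rl\Big(\frac a{2\kappa}\Big)^l\Big(1-\frac a{2\kappa}\Big)^{R-l},\qquad a_l=\frac{2\kappa l}R.$$

On $[1/(2\kappa),\kappa]$ these are binomial probabilities, with parameter bounded away from 0 and 1. Therefore

$$\sum_lf_l=1,\qquad 0\le f_l\le\min(1,CR^{-1/2}),\qquad\sum_lf_l(a)(a-a_l)^2\le\kappa^2/R,$$

where $C$ depends only on $\kappa$.

Let $u_l=f_l(A_S)\mathbf e_i$ and $v_l=(A_S-a_lI)u_l$, both extended by zero outside $S$. Let $g_l$ be the part of $Au_l$ outside $S$. All these vectors are supported in $\mathrm{Ball}(i,R+1)$, which has at most $m$ vertices, and $\|u_l\|_2\le1$.

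The spectral theorem gives $\sum_l\|v_l\|_2^2\le CR^{-3/2}$, so $\sum_l\|v_l\|_2\le CR^{-1/4}$. On the other hand, $\sum_lg_l$ is the part of $A\mathbf e_i$ outside $S$, so $\sum_l\|g_l\|_2\ge\delta$. Fix $R$ large enough that $2\kappa^2\sum_l\|v_l\|_2\le\delta/2$. Then some $l$ satisfies

$$\|g_l\|_2\ge2\kappa^2\|v_l\|_2+\frac\delta{2(R+1)}.$$

Drop this index from $u_l,v_l,g_l$. For an eigenvalue $b$ of $B$, let $G=(A+bI)^{-1}$. Multiply the identity $(A+bI)u=(a_l+b)u+v+g$ by $g^\top G$. Since $g^\top u=0$,

$$-(a_l+b)\,g^\top Gu=g^\top Gg+g^\top Gv\ge\frac{\|g\|_2^2}{2\kappa}.$$

Now $0<a_l+b\le3\kappa$ and $\|g\|_1\le\sqrt m\|g\|_2$. Hence $w=-g/\|g\|_1$ satisfies

$$w^\top Gu\ge\frac\delta{12\kappa^2(R+1)\sqrt m}=:2c_1.$$

This holds for every $b$, and so for every $\Sigma_j$. Finally, round $u$ towards zero onto the grid defining $\mathcal U$. This moves $u$ by at most $c_1/\kappa$ and loses at most $c_1$. ∎

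Fix an integer $R'\ge1$ with $\kappa(1-\kappa^{-2})^{R'}\le c_1/8$.

**Lemma 3.** For large $C_1$, the ideal run has $\chi_i(i')=1$ whenever $i'=i$ or $|A_{ii'}|\ge\delta$. Moreover, $\chi_i$ is supported in $\mathrm{Ball}(i,mR')$. Both statements survive changes of at most $\tau c_1/4$ in the gains. The same holds for columns.

*Proof.* Define the convex function

$$h_0(u)=\frac2{\lambda^2}\log\operatorname{avg}_je^{\lambda^2u^\top\Sigma_ju/2}.$$

The ideal $h$ differs from $h_0$ by at most $8\rho\|u\|_1/\lambda$. At every argument used, this is at most $8(\sqrt m+1)/C_1$. Choose $C_1$ to make this at most $\tau c_1/8$. The perturbed gains are then within $\tau c_1/2$ of the gains of $h_0$.

Suppose $i'$ is farther than $R'$ from the support of $u\in\mathcal U$. The series

$$(A+bI)^{-1}=\kappa^{-1}\sum_{l\ge0}\big(I-(A+bI)/\kappa\big)^l$$

gives $|(\Sigma_ju)_{i'}|\le\kappa(1-\kappa^{-2})^{R'}\le c_1/8$. The gain of $h_0$ is thus at most $\tau c_1/4+\kappa\tau^2=\tau c_1/2$, and $\psi(u,i')=0$. Each update therefore extends the support of $\chi_i$ by distance at most $R'$.

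Next let $S=\{l:\chi_i(l)=1\}$ before an update, and suppose some $i'\notin S$ has $|A_{ii'}|\ge\delta$. Lemma 2 gives $u,w$ with $h_0(u+\tau w)\ge h_0(u)+2\tau c_1$. The vector $w$ is a convex combination of signed basis vectors. By convexity, some $l\in\operatorname{supp}w$ has $h_0$-gain at least $2\tau c_1$, so $\psi(u,l)=1$. The update then adds a new vertex of $\mathrm{Ball}(i,R+1)$ to $S$. This can happen at most $m-1$ times. ∎

### Derivation of the First Estimate

**Lemma 4.** For large $C_1$, the ideal run has $\|\tilde\Omega_0-\Omega\|_{\max}\le\epsilon_0/4$.

*Proof.* Fix a probe $x$ and write $W=W_x$. By Lemma 3, $W$ has at most $m'=2(s+1)^{2mR'}$ nonzero entries. Gaussian integration gives

$$-\frac2{\lambda^2}\log\mathbb E\phi_x^{\rm spike}(y^\circ)=\frac{\log\det(I+W\Sigma)}{\lambda^2}+\Big(x-\frac\theta\lambda\Big)^\top H\Big(x-\frac\theta\lambda\Big),\tag{5}$$

where

$$H=W^{1/2}(I+W^{1/2}\Sigma W^{1/2})^{-1}W^{1/2}=\Omega-\Omega(\Omega+W)^{-1}\Omega .$$

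Thus $0\preceq H\preceq\kappa I$, and $H$ involves at most $m'$ coordinates. The right side of (5) differs from $x^\top Hx$ by at most

$$\frac{m'\log(1+\gamma\kappa)+16\kappa m'}{C_1^2}+\frac{8\kappa\sqrt{m'}}{C_1}.$$

Choose $C_1$ to make this at most $\epsilon_0/36$. Summing over sites $f$, we also have

$$0\le x^\top(\Omega-H)x\le\sum_f\frac{(\Omega x)_f^2}{\kappa^{-1}+W_{ff}}.$$

Sites with $W_{ff}=\gamma$ contribute at most $\kappa^2/\gamma=\epsilon_0/36$. By Lemma 3, any other site lies outside $\operatorname{supp}x$ and is joined to it only by weights below $\delta$ in magnitude. At most $4s$ such sites contribute, each at most $2\kappa\delta^2$, for a total of $\epsilon_0/36$. Apply Lemma 1 with $\Xi=\Omega$ and $\eta=\epsilon_0/12$. ∎

### Proof that Refinement Halves the Error

**Lemma 5.** For suitable $C_2,C_3$, if the ideal $\Omega_t$ is $\epsilon_t$-accurate, then $\|\tilde\Omega_{t+1}-\Omega\|_{\max}\le\epsilon_{t+1}/4$. Also $\mathbb E\phi_x^{(t)}(y^\circ)\ge e^{-k_t}$ for every probe.

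*Proof.* Put $\Delta=\Omega_t-\Omega$, whose operator norm is at most $(2s+1)\epsilon_t$. The variable $x^\top\Omega_ty^\circ$ is normal. Its mean $\mu$ satisfies $|\mu|\le C_0\rho$, where $C_0=4\sqrt2(2s+1)(\kappa+1)$. Its variance is $x^\top\Omega_tx+\sigma$, where

$$\sigma=x^\top\Delta x+x^\top\Delta\Sigma\Delta x.$$

The last term lies in $[0,\epsilon_t/48]$ by the choice of $\epsilon_0$. In particular, $|\sigma|\le(2s+2)\epsilon_t$.

Taking expectations in (3) gives the degree-$k_t$ Taylor polynomial of $F(z)=e^{z\mu+z^2\sigma/2}$, evaluated at $\lambda_t$. Cauchy's estimate on $|z|=e\lambda_t$ yields

$$\left|\frac{\mathbb E\phi_x^{(t)}(y^\circ)}{F(\lambda_t)}-1\right|\le\exp\big(4\lambda_t|\mu|+5\lambda_t^2|\sigma|-k_t\big)\le e^{-1},$$

once we set $C_3=4C_0C_2+5(2s+2)C_2^2+1$. The logarithm of this ratio is therefore at most $1/2$ in absolute value. This gives the claimed lower bound on the expectation, and also

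$$\left|\frac2{\lambda_t^2}\log\mathbb E\phi_x^{(t)}(y^\circ)-x^\top\Delta x\right|\le\frac{\epsilon_t}{48}+\frac{2C_0\epsilon_t}{C_2}+\frac{\epsilon_t^2}{C_2^2}\le\frac{\epsilon_t}{24}$$

for large $C_2$. Lemma 1 with $\Xi=\Delta$ gives error at most $\epsilon_t/8=\epsilon_{t+1}/4$. ∎

By (4) and induction, the ideal run satisfies $\|\tilde\Omega_t-\Omega\|_{\max}\le\epsilon_t/4$ in every round.

### Proof of the Upper Bound

**Lemma 6.** Let $\phi_1,\dots,\phi_J$ be deterministic smooth functions, with $J\ge d$. Suppose each uses at most $C$ coordinates, and each coordinate is used by at most $C$ of them. Suppose that the functions and their partial derivatives are bounded by $\Lambda$ on $[-T,T]^N$, and that $\mathbb E\phi_j(y^\circ)^2\le\Lambda^2$. Then, for any fixed $b$, with probability at least $1-N^{-b}$,

$$\big|\operatorname{avg}_j\phi_j(y)-\operatorname{avg}_j\mathbb E\phi_j(y^\circ)\big|\le C_b\Lambda e^{-L/2}.$$

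*Proof.* Let $F(v)=\operatorname{avg}_j\phi_j(\mathrm{clip}\,v)$. The observed average is $F(y^\circ+\nu)$, where $\nu=(\Pi-I)(\mathrm{vec}[X]-\omega)$. We bound three errors.

First, each coordinate of $\nu$ is centered normal with variance at most $2\kappa/d$. So $\|\nu\|_\infty\le C_be^{-L/2}$ with probability at least $1-N^{-b}/2$. Removing $\nu$ then changes $F$ by at most $C_b\Lambda e^{-L/2}$.

Second, $F$ has Euclidean Lipschitz constant $M\le C\Lambda/\sqrt J$. Gaussian concentration (Boucheron, Lugosi, and Massart 2013, Theorem 5.6) states that

$$\mathbb P\big(|F(y^\circ)-\mathbb EF(y^\circ)|>a\big)\le2e^{-a^2/(2\kappa M^2)}.$$

This is at most $N^{-b}/2$ for $a=C_b\Lambda e^{-L/2}$.

Third, each coordinate of $y^\circ$ is clipped with probability at most $2e^{-L}$. By Cauchy–Schwarz, clipping changes each expectation by at most $C\Lambda e^{-L/2}$. ∎

*Proof of Theorem 1(a).* We apply Lemma 6 only to the functions of the ideal run, which are deterministic. They meet its locality conditions by Lemma 3 and (4). There are at most $N^C$ averages, so all the bounds hold together with probability at least $1-N^{-2}$. We work on that event, verifying the required values of $\Lambda$ as we go.

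*Screening and spikes.* For these functions we may take $\Lambda=e^{C\rho\sqrt L}$. Their expectations are at least $e^{-C\rho^2}$, by the Gaussian moment generating function and (5). Hence the actual and ideal gains differ by at most $e^{C\rho\sqrt L-L/2}$. Since $\rho\sqrt L=L/\sqrt\xi$, this is below $\tau c_1/4$ for large $\xi_0$. Lemma 3 therefore applies to the actual lists too.

Maxima and minima are 1-Lipschitz, so the two versions of each $W_x$ differ entrywise by at most $e^{C\rho\sqrt L-L/2}$. Both have bounded support. On the cube $[-T,T]^N$, the two versions of (2) thus differ by at most $CL$ times this amount. Taking logarithms and using Lemma 1, the two versions of $\tilde\Omega_0$ differ by at most

$$e^{C\rho\sqrt L-L/2}\le e^{-2L/5}=:\zeta_0.$$

*The error budget.* Define $\zeta_{t+1}=\xi^{2k_t}\zeta_t$. Every executed round has $\epsilon_t>C_4r(\xi)$ and $k_t\le2C_3\rho^2/\epsilon_t$. Summing the geometric series gives

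$$\sum_tk_t\le\frac{4C_3\rho^2}{C_4r(\xi)}\le\frac L{20\log\xi}.\tag{6}$$

Hence $\zeta_t\le e^{-3L/10}$ throughout. Also $\epsilon_t\ge\min(\epsilon_0,1/L)$, so $\zeta_t\le\epsilon_t/4$.

We claim that the two versions of $\tilde\Omega_t$ differ by at most $\zeta_t$. Assume this for round $t$. By (4), both versions of $\Omega_t$ are $\epsilon_t$-accurate, and they also differ by at most $\zeta_t$.

*One refinement.* Write $k=k_t$, and regard (3) as a polynomial $Q(a,v)$ in $a=x^\top\Omega_ty$ and $v=x^\top\Omega_tx$. Put $z_0=k/\sqrt L$. By (6), $z_0^2\le k$. For large $\xi_0$ we also have $1\le\lambda_t/z_0\le\sqrt\xi$. Cauchy's estimate on $|z|=z_0$ gives, for $|v|\le\kappa+1$,

$$|Q|+|\partial_aQ|+|\partial_vQ|\le(k+1)\xi^{k/2}(1+z_0+z_0^2)e^{z_0|a|+z_0^2|v|/2}\le(C\xi)^{k/2}e^{z_0|a|}.$$

On the cube, $|a|\le C\sqrt L$, so $e^{z_0|a|}\le e^{Ck}$. Under $y^\circ$, the ideal $a$ is normal with mean at most $C_0\rho$ in magnitude and bounded variance, so $\mathbb Ee^{2z_0|a|}\le e^{Ck}$. Lemma 6 therefore applies with $\Lambda=(C\xi)^{k/2}$.

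Replacing the ideal $\Omega_t$ by the actual one changes $a$ and $v$ by at most $C\sqrt L\,\zeta_t$. Note that $\sqrt L\le k\sqrt\xi$ and $k\ge2$. For large $\xi_0$, the actual and ideal averages thus differ by at most

$$(C\xi)^{k/2}\big(\sqrt L\,\zeta_t+e^{-L/2}\big)\le\xi^k\zeta_t.$$

The ideal averages are at least $e^{-k}$ by Lemma 5, so the relative error is at most $(e\xi)^k\zeta_t\le\zeta_{t+1}\le1/2$. All logarithms are therefore defined. By Lemma 1, the two versions of $\tilde\Omega_{t+1}$ differ by at most $\zeta_t+C(e\xi)^k\zeta_t\le\zeta_{t+1}$. This proves the claim.

The output is consequently $\epsilon_t$-accurate, with $\epsilon_t\le C_4r(\xi)$. For the running time, $|\mathcal U|\le CN^m$, and (6) bounds both the number of rounds and the polynomial degrees by $L\le\log N$. ∎

### Proof of the Lower Bound

Moment matching is also the basis of the scalar lower bound of Kotekal (2024). The quadrature calculation below follows the idea of Wu and Verdú (2010).

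Let $H_l$ be the monic Hermite polynomials for $\mathcal N(0,1)$. We use three classical facts.

- **Gauss–Hermite quadrature.** For each $k$, there is a variable $g$ taking $k$ values in $[-2\sqrt k,2\sqrt k]$ such that $\mathbb EH_l(g)=0$ for $1\le l<2k$.
- **Cramér's inequality.** $H_l(x)^2\le1.2\,l!\,e^{x^2/2}$ (Abramowitz and Stegun 1964, 22.14.17).
- **Fano's inequality.** If $\mathrm{KL}(P_j\|Q)\le a$ for $j=1,\dots,J$, then every test among the $P_j$ has average error at least $1-(a+\log2)/\log J$.

*Proof of Theorem 1(b).* Return to the original tensor, and write $r=r(\xi)$. Let $p$ be the length of the longest axis. We take the $d_*$ fibers along this axis to be independent, so that all other graphs are empty. Put

$$J=\lfloor p/2\rfloor,\qquad w_j=\frac{\mathbf e_{2j-1}+\mathbf e_{2j}}{\sqrt2},\qquad k=\Big\lceil\frac{4K\rho^2}r\Big\rceil,\qquad v=\frac{\rho^2}{2k}\in\Big[\frac r{10K},\frac r{8K}\Big].$$

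Under $Q$, each fiber is $\mathcal N(0,I+v\sum_lw_lw_l^\top)$. Under $P_j$, fiber $i$ has noise covariance $I+v\sum_{l\ne j}w_lw_l^\top$ and mean $\sqrt v\,g_iw_j$, where the $g_i$ are independent copies of $g$.

Every entry of this mean is at most $\sqrt{2kv}=\rho$ in magnitude. The noise precision of a fiber is

$$I-\frac v{1+v}\sum_{l\ne j}w_lw_l^\top .$$

Its spectrum lies in $[1/2,1]$. Its graph is a matching with the $j$th edge removed, and its edge weights have magnitude $v/(2+2v)\ge r/(30K)$. Thus $P_j$ is a mixture of models in $\mathcal P(s,\kappa,\rho)$ that share one precision matrix.

The laws $P_j$ and $Q$ differ only in the coordinate along $w_j$ of each fiber. After division by $\sqrt{1+v}$, that coordinate is standard normal under $Q$. Under $P_j$ it is $V=(\sqrt v\,g+Z)/\sqrt{1+v}$, with $Z$ an independent standard normal. The Hermite generating function gives $\mathbb EH_l(V)=(v/(1+v))^{l/2}\,\mathbb EH_l(g)$. The density ratio is bounded, so Parseval's identity applies:

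$$\chi^2\big(V\,\|\,\mathcal N(0,1)\big)=\sum_{l\ge2k}\Big(\frac v{1+v}\Big)^l\frac{(\mathbb EH_l(g))^2}{l!}\le2(ev)^{2k}\le2r^{2k}.$$

Since $\log(1/r)\ge\frac12\log(e+\xi)$, we have

$$2k\log(1/r)\ge4K\rho^2(e+\xi)\ge10K+L.$$

Now use $\mathrm{KL}\le\chi^2$, $d_*e^{-L}\le\log d_\forall$ and $d_\forall\le J^{2K}$. These give

$$\mathrm{KL}(P_j\|Q)\le2e^{-10K}\log d_\forall\le0.01\log J.$$

As $J\ge5$, every test for $j$ has average error above $1/2$. The graph determines $j$, and so does any estimate of $\Omega$ with entrywise error below $r/(60K)$. For either task, some $j$ and some realization of the mean therefore give failure probability at least $1/2$. ∎

### Proofs of the Corollaries

Corollary 1 follows from Theorem 1, because $r(\xi)\to0$ exactly when $\xi\to\infty$.

For Corollary 2, every edge weight of every $\Psi_\ell$ is an entry of $\Omega$. The output has no false edges, and it misses none if $Cr(\xi)<\alpha$. Recovery is impossible if $\alpha\le c\,r(\xi)$. For small $\alpha$, these two conditions follow respectively from

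$$\xi\ge C'\alpha^{-1}\log(1/\alpha)\qquad\text{and}\qquad\xi\le c'\alpha^{-1}\log(1/\alpha).$$

Substituting the definition of $\xi$ gives the statement.

For Corollary 3 we use the method of Lepski (1990). Run Algorithm 1 with $\rho_a=2^a$ for $0\le a\le\lceil\log_2\sqrt{1+L}\rceil$. Write $\hat\Omega_a$ for the outputs, and $\eta_a=Cr(L/\rho_a^2)$ for the bounds in Theorem 1(a). Select the least $a$ such that $\|\hat\Omega_a-\hat\Omega_b\|_{\max}\le2\eta_b$ for all $b>a$.

Let $a^*$ be the first index with $\rho_{a^*}\ge\rho$. With probability at least $1-d_\forall^{-1}$, all runs from $a^*$ onwards meet their bounds. The selected index is then at most $a^*$, and its error is at most $3\eta_{a^*}\le12Cr(L/\rho^2)$.

If no such $a^*$ exists, then $\xi<1$. The last run returns $I$, so the selected estimate has bounded error, which is again at most a constant times $r(\xi)$. ∎
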